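# SAME BULK, DIFFERENT STEP SIZES: A SHORT PROOF BY GAUSSIAN COMPARISON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wide Gaussian networks can share a limiting spectral distribution and still tolerate different learning rates, because a derivative gate can push one eigenvalue out of the bulk. Anonymous (2026) computed this eigenvalue and its eigenvector overlap for one gated layer, for two nonlinear layers, and after a trainable output layer. Their proof uses operator-valued strong convergence, a rank-two determinant equation and contour integration. We prove all four of their main-text theorems at full strength from two textbook inequalities: Sudakov–Fernique and Gaussian concentration. After a reflection, a gated layer is an ordinary Gaussian layer with one rescaled column. The effect of a Gaussian layer on the top eigenvalue is the minimum of one scalar function, and we establish this by a short real-variable argument. Outlier locations follow by substitution and overlaps by differentiation. No limit theorem from random matrix theory is assumed.

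## 1 INTRODUCTION

Near a zero of the squared loss, the largest eigenvalue of the neural tangent kernel (NTK) decides which learning rates are stable. A limiting eigenvalue distribution gives that eigenvalue no weight, so it need not predict stability.

Anonymous (2026) shows that this failure occurs in simple Gaussian networks. The fraction of neurons that an activation keeps active fixes the spectral bulk. The energy of their preactivations decides whether an outlier appears. The central result gives the transition, the outlier and its eigenvector overlap for two nonlinear layers.

Their proof writes the network's Gram matrix as a Gaussian reference plus a low-rank correction. This creates two tasks. The reference must be shown to have no outliers, which is done with a strong-convergence theorem. The correction, which depends on the reference, must then be followed through a matrix-valued resolvent. The final formulas are elementary, and this suggests a question:

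> *Can the bulk, the outlier and the overlap all be read off from one elementary calculation?*

They can, by three observations. First, a gate amounts to multiplying one column of a Gaussian matrix by a constant. Up to a scalar shift and a vanishing error, every matrix in the problem then has the form $RTR^*$, with $R$ Gaussian and independent of $T$. Second, the top eigenvalue of $RTR^*$ has matching upper and lower bounds whose proofs do not distinguish an outlier from a bulk edge. The lower bound also yields the bulk law. Third, overlaps are derivatives of top eigenvalues, so eigenvectors need no separate analysis.

We recover Theorems 3.1–3.4 of Anonymous (2026), including almost-sure convergence and the critical cases, and we keep their numbering. The auxiliary results in that paper's appendices, such as strong convergence for several inputs, are neither used nor reproved.

## 2 Related Work

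The models and the four theorems are due to Anonymous (2026). From that paper we also take the NTK identities, the hidden basis aligned with the activation vector, the parameter $w$, and the device of deleting the top eigenvalue of $T$. We replace the spectral argument, which there rests on Jekel et al. (2026), Silverstein & Choi (1995) and the method of Benaych-Georges & Nadakuditi (2011).

The outlier transition for sample covariance matrices goes back to Baik et al. (2005). Bai & Yao (2012) give the spike map for a general population, building on the spectral separation theory begun by Bai & Silverstein (1998). Lu & Li (2020) study gates that depend on the Gaussian matrix, by isolating one row and column and reducing to known results on spiked populations. Their binary model already contains the one-layer top eigenvalue, in probability, when the gate favors large preactivations. Our reduction is in the same spirit. The conclusion of Proposition A.2 is essentially the known spike map, and we prove it because quoting it would conceal the main difficulty.

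Bounding Gaussian matrix norms by comparison is classical (Gordon, 1985; Davidson & Szarek, 2001). It is applied to general covariances by van Handel (2017). Han (2022, Remark 4) notes, without details, that a two-sided min–max comparison recovers the transition for a spiked identity covariance. Variational formulas for spectral edges appear in Lehner (1999), Parmaksiz & van Handel (2025) and Montanari & Saeed (2026). Collins & Yamagishi (2026) and Stojnic (2026) approach such formulas by Gaussian comparison. We need only the one-sided inequality. For the other side we use the leave-one-out identity of Silverstein & Bai (1995), at real points above the spectrum.

Obtaining an overlap by differentiating an eigenvalue is the Hellmann–Feynman principle. Bandeira et al. (2024, Theorem 2.9) use it for spiked random matrices. Thus the individual devices are known. Our contribution is the reduction that lets them prove the network theorems from scratch.

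## 3 Theoretical analysis

There is one input, the loss is half the squared error, and the target is the initial output. Let $\mathcal J$ be the parameter Jacobian and $\Theta=\mathcal J\mathcal J^*$ the NTK. The residual vanishes, so the Hessian is $\mathcal J^*\mathcal J$ and a gradient step has derivative $I-\eta\mathcal J^*\mathcal J$. All modes of positive curvature therefore contract if and only if $0<\eta<2/\lambda_1(\Theta)$. Likewise, the linearized recursion $r\mapsto(I-\eta K)r$ has threshold $2/\lambda_1(K)$. Each stability claim thus reduces to a top eigenvalue.

All matrices are real. All dimensions are asymptotically proportional to $n$, and we usually omit the index $n$. Limits of random quantities are almost sure. We write $\mu_T$ for the empirical spectral law of $T$ and $\mu_{\mathrm{MP},y}$ for the Marchenko–Pastur law with row-to-column ratio $y$. For a compactly supported law $\nu$, set $b_\nu=\max\operatorname{supp}\nu$ and $m_\nu(z)=\int(z-x)^{-1}\,\mathrm d\nu(x)$. The symbols $\vee$ and $\wedge$ denote maximum and minimum.

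A sequence of positive semidefinite matrices $T$ has **profile** $(\nu,L)$ if

$$\mu_T\Rightarrow\nu,\qquad \lambda_1(T)\to L<\infty,\qquad \lambda_2(T)\to b_\nu. \tag{1}$$

The spectra are then bounded, so every fixed normalized moment converges too. The **overlap** of a symmetric matrix with a vector $u\ne0$ is $(v^*u)^2/\|u\|^2$, where $v$ is a unit top eigenvector. Our limits hold for every choice of $v$.

A gate is a Borel set $A\subset\mathbb R$ of positive measure. With $Z\sim\mathcal N(0,1)$, put

$$p=\mathbb P(Z\in A),\qquad q=\mathbb E[Z^2\mathbf 1_A(Z)],\qquad t=q/p>0.$$

### 3.1 One gated layer

Let $W$ be $m\times n$ with independent $\mathcal N(0,1/n)$ entries, where $m/n\to\alpha>0$. Fix $h$ with $\|h\|^2=n$, and set $z=Wh$ and $D=\operatorname{diag}(\mathbf 1_A(z_i))$. Define

$$L(y,\theta)=\begin{cases}(1+\sqrt y)^2,&\theta\le y+\sqrt y,\\[4pt] \dfrac{\theta(\theta+1-y)}{\theta-y},&\theta>y+\sqrt y,\end{cases}
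\qquad
\mathcal O(y,\theta)=\begin{cases}0,&\theta\le y+\sqrt y,\\[4pt] 1-\dfrac{y}{(\theta-y)^2},&\theta>y+\sqrt y.\end{cases} \tag{2}$$

**Theorem 3.1.** *Put $y=\alpha p$ and $\theta=\alpha q$. The matrix $DWW^*D$ has profile $\big((1-p)\delta_0+p\mu_{\mathrm{MP},y},\,L(y,\theta)\big)$. Its overlap with $Dz$ tends to $\mathcal O(y,\theta)$.*

Appendix B contains the proof. The bulk and the moments depend on the gate only through $p$, while the top eigenvalue and the overlap also depend on $q$.

### 3.2 Every layer is the same Gaussian step

Choose coordinates in which the preactivation is proportional to the first column of the weight matrix. Selecting rows then biases that column alone. The other columns are rotation invariant, so only the length of the first column matters, and it is asymptotically $\sqrt t$ times the usual length. Lemma B.1 accordingly replaces the active rows by $RS$, where $R$ is Gaussian and

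$$S=\operatorname{diag}(\sqrt t,1,\dots,1).$$

It remains to understand $RTR^*$. Suppose $T$ has profile $(\nu,L)$ and the row-to-column ratio of $R$ tends to $\gamma$. For $a>b_\nu$, define

$$\Psi(a)=a\left(\gamma+\int\frac{x}{a-x}\,\mathrm d\nu(x)\right),\qquad Q(a)=\int\frac{x^2}{(a-x)^2}\,\mathrm d\nu(x), \tag{3}$$

so that $\Psi'=\gamma-Q$. Proposition A.2 shows that

$$\lambda_1(RTR^*)\to\inf_{a>L}\Psi(a).$$

The unconstrained minimum of $\Psi$ is the bulk edge. An outlier appears exactly when the constraint $a>L$ raises that minimum. Table 1 lists what this approach replaces.

Table 1: Ingredients of the two proofs.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Exclude stray eigenvalues | Operator-valued strong convergence | Sudakov–Fernique and Cauchy–Schwarz |
| Find the bulk and its edge | Dyson equation and support theory | One real trace identity |
| Treat two-layer dependence | Rank-two correction and directional moments | A reflection and a scalar Schur complement |
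| Locate the outlier | Determinant limit and Rouché's theorem | The same two bounds as for the edge |
| Compute overlaps | Residues and a separate argument at the edge | One derivative |

### 3.3 Two nonlinear layers

Let $G_1\in\mathbb R^{m\times n}$ and $G_2\in\mathbb R^{\ell\times m}$ be independent standard Gaussian matrices, with $m/n\to\alpha>0$ and $\ell/m\to\beta>0$. Let $A$ be a finite union of intervals with $0<p<1$, and put $\phi_A(x)=\int_0^x\mathbf 1_A$. For a deterministic input with $\|h_0\|^2=n$, the network is

$$W_1=\frac{G_1}{\sqrt n},\quad W_2=\sqrt{\frac2m}\,G_2,\quad z_1=W_1h_0,\quad h_1=(z_1)_+,\quad z_2=W_2h_1,\quad f=\phi_A(z_2).$$

Its input Jacobian is $J=D_2W_2D_1W_1$, where $D_1=\operatorname{diag}(\mathbf 1_{z_1>0})$ and $D_2=\operatorname{diag}(\mathbf 1_{z_2\in A})$. Set

$$c=\frac\alpha2,\qquad d=\alpha\beta p,\qquad \Lambda(w)=\frac{(1+w)(c+w)(d+w)}{cw}.$$

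Let $w_*$ be the minimizer of $\Lambda$ on $(0,\infty)$, and put

$$B=\Lambda(w_*),\qquad t_*=1+\frac{c}{w_*(c+1+w_*)}.$$

The Gaussian product law $\mu_{c,d}$ is characterized by

$$m_{\mu_{c,d}}(\Lambda(w))=\frac{d+w}{d\,\Lambda(w)},\qquad 0<w<w_*. \tag{4}$$

Its existence is part of the proof.

**Theorem 3.2.** *The matrix $JJ^*$ has profile $\big((1-p)\delta_0+p\mu_{c,d},\,L\big)$, with $L$ given below. Its bulk edge is $B$, so $\lambda_2(JJ^*)\to B$.*

*If $t\le t_*$, then $L=B$ and the overlap with $D_2z_2$ tends to zero. If $t>t_*$, then*

$$w_o=\frac{\sqrt{(c+1)^2+4c/(t-1)}-(c+1)}{2}\in(0,w_*),\qquad L=\Lambda(w_o)>B,$$

*and the overlap with $D_2z_2$ tends to*

$$\frac{c+1+w_o}{c+1+2w_o}\left[1-\frac{w_o^2(1+c+d+2w_o)}{cd}\right]. \tag{5}$$

Training is governed by the parameter NTK, for which we treat all entries of $G_1$ and $G_2$ as Euclidean parameters.

**Theorem 3.3.** *The NTK is*

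$$\Theta=D_2W_2D_1W_2^*D_2+\sigma^2D_2,\qquad \sigma^2=2\|h_1\|^2/m. \tag{6}$$

*Put $y=2\beta p$ and $\theta=2\beta q$. Then $\Theta$ has profile $(\tau,L_A)$, where*

$$\tau=(1-p)\delta_0+p\,(x\mapsto1+x)_\#\mu_{\mathrm{MP},y},\qquad L_A=1+L(y,\theta).$$

*Its overlap with $D_2z_2$ tends to $\mathcal O(y,\theta)$. The local stability threshold is $2/\lambda_1(\Theta)\to2/L_A$.*

Both theorems are proved in Appendix C. The NTK requires one Gaussian step and the input Jacobian requires two.

### 3.4 A trainable output layer

Let $G_3\in\mathbb R^{n_{\rm out}\times\ell}$ be an independent standard Gaussian matrix, with $n_{\rm out}/\ell\to\gamma\in(0,\infty)$. The output is now $R_3\psi_A(z_2)$, where $R_3=G_3/\sqrt\ell$ and $\psi_A$ is $\phi_A$ plus a constant. All three weights are trained. Put $\kappa=\mathbb E[\psi_A(Z)^2]$, and define $\Psi$ and $Q$ by (3) with $\nu=\tau$.

**Theorem 3.4.** *The NTK is*

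$$\Theta^{\rm out}=R_3\Theta R_3^*+\kappa_nI,\qquad \kappa_n=\|\psi_A(z_2)\|^2/\ell\to\kappa. \tag{7}$$

*There is a unique $a_\gamma>b_\tau$ with $Q(a_\gamma)=\gamma$. The matrix $\Theta^{\rm out}$ has profile $\big(\mu^{\rm out},\,\kappa+\Psi(L_A\vee a_\gamma)\big)$. The law $\mu^{\rm out}$ has upper edge $\kappa+\Psi(a_\gamma)$ and depends on the activation only through $p$ and $\kappa$.*

*An outlier is present if and only if $L_A>b_\tau$ and $\gamma>Q(L_A)$. Let $u$ be a unit top eigenvector of $\Theta$, chosen independently of $G_3$. The overlap of $\Theta^{\rm out}$ with $R_3u$ tends to $1-Q(L_A)/\gamma$ when an outlier is present, and to zero otherwise. The local stability threshold is $2/\lambda_1(\Theta^{\rm out})$.*

This is one more Gaussian step (Appendix D). The original statement assumes $2\beta p<1$. We do not need that restriction, because we never examine the lower edge of the spectrum.

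## 4 A worked example

An exact example confirms that equal bulks can come with different thresholds. Take the tail gate $\{|x|>2\}$ and the symmetric center interval with the same probability $p$. The tail gate has $t>4$. The center interval lies inside $(-1,1)$, so it has $t<1$.

Choose $\alpha=2$ and $\beta=1/(2p)$, so that $c=d=y=1$ and $\theta=t$. Then $w_*=1/2$, $B=27/4$ and $t_*=9/5$. Only the tail gate gives $JJ^*$ an outlier. For the NTK,

$$\lambda_1(\Theta)\to5\quad\text{(center)},\qquad \lambda_1(\Theta)\to1+\frac{t^2}{t-1}>\frac{19}3\quad\text{(tail)}.$$

The step $\eta=1/3$ is therefore eventually stable for the center gate and unstable for the tail gate, although all limiting moments agree.

The same gates give different top eigenvalues and overlaps in Theorem 3.1 when $\alpha=1/p$. In Theorem 3.4, choose the additive constants so that the two values of $\kappa$ agree. The output bulks then coincide, and the thresholds differ whenever $\gamma$ exceeds the tail gate's $Q(L_A)$.

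## 5 Conclusion

In these networks, the dependence between a gate and its weights reduces to the length of one column. Once that length is moved into the covariance, each layer acts through the scalar function $\Psi$. Its inverse gives the bulk, its constrained minimum gives the top eigenvalue, and its derivative gives the overlap. The reduction uses Gaussian weights and a single input, as do the original theorems.

## AI USE STATEMENT

An AI system developed the proofs and wrote this paper.

## REPRODUCIBILITY STATEMENT

Appendices A to D contain complete proofs. No experiments were run, and no claim relies on numerical computation.

## ORGANIZATION OF THE APPENDIX

Appendix A proves the Gaussian step. Appendix B converts a gate into a rescaled column and treats one layer. Appendices C and D apply these two facts to two nonlinear layers and to the output layer.

## A The Gaussian step

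### A.1 Standard tools

Besides elementary probability and linear algebra, we use two inequalities.

*Sudakov–Fernique* (Vershynin, 2018, Theorem 7.2.11). Let $X$ and $Y$ be continuous centered Gaussian processes on a compact index set. If $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

*Gaussian concentration* (Boucheron et al., 2013, Theorem 5.6). If $F$ is a $C$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(|F-\mathbb EF|>x)\le2e^{-x^2/(2C^2)}$.

In particular, let $r\sim\mathcal N(0,I/N)$ have dimension $O(N)$, and let $P\succeq0$ be deterministic with $\|P\|=O(1)$. Concentration applies to $F=\|P^{1/2}r\|$ with $C^2=O(1/N)$. It gives $\operatorname{Var}F=O(1/N)$, while $\mathbb EF^2=N^{-1}\operatorname{Tr}P=O(1)$. Hence, for fixed $\varepsilon>0$ and large $N$,

$$\mathbb P\big(|r^*Pr-N^{-1}\operatorname{Tr}P|>\varepsilon\big)\le2e^{-c_\varepsilon N}, \tag{8}$$

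where $c_\varepsilon>0$ depends only on $\varepsilon$ and the implied constants.

We use the law of large numbers for triangular arrays with bounded fourth moments, which follows from Markov's inequality and Borel–Cantelli. Results stated for deterministic matrices and dimensions are applied to random ones by conditioning.

Different widths are sampled independently. This loses no generality: an independent sequence converges almost surely to a constant exactly when its deviation probabilities are summable, and summability gives convergence under every coupling.

### A.2 Overlaps are derivatives

**Lemma A.1.** *Let $K$ be a sequence of symmetric matrices and $u$ a sequence of vectors with $\|u\|^2\to\gamma>0$. Suppose $\lambda_1(K+\varepsilon uu^*)\to\Phi(\varepsilon)$ for all rational $\varepsilon$ near zero, and $\Phi$ is differentiable at zero. Then the overlap of $K$ with $u$ tends to $\Phi'(0)/\gamma$.*

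*Proof.* A unit top eigenvector $v$ satisfies $\lambda_1(K+\varepsilon uu^*)\ge\lambda_1(K)+\varepsilon(v^*u)^2$. Every limit point $x$ of $(v^*u)^2$ therefore obeys $\varepsilon x\le\Phi(\varepsilon)-\Phi(0)$. Divide by $\varepsilon$ and let it tend to zero from both sides. □

For matrices, $o(1)$ refers to the operator norm. By Weyl's inequality, such an error changes neither a profile nor the hypothesis of Lemma A.1.

### A.3 Top eigenvalue and bulk

**Proposition A.2.** *Let $T$ be deterministic of size $N$, with profile $(\nu,L)$. Let $R$ be $M\times N$ with independent $\mathcal N(0,1/N)$ entries, where $M/N\to\gamma>0$. Suppose the function in (3) has $\Psi'(a_*)=0$ for some $a_*>b_\nu$. Then $H=RTR^*$ has profile $\big(\mu,\Psi(L\vee a_*)\big)$. The law $\mu$ depends only on $\nu$ and $\gamma$, and satisfies*

$$m_\mu(\Psi(a))=\frac1{\gamma a}\quad(a>a_*),\qquad b_\mu=\Psi(a_*),\qquad \int\frac{\mathrm d\mu(x)}{(b_\mu-x)^2}=\infty. \tag{9}$$

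*Proof.* Since $Q(a_*)=\gamma>0$, we have $\nu\ne\delta_0$. Thus $Q$ is strictly decreasing, $\Psi$ is strictly convex, and $\inf_{a>L}\Psi(a)=\Psi(L\vee a_*)$.

**Step 1: upper bound.** For unit vectors $u\in\mathbb R^M$ and $x\in\mathbb R^N$, put $v=T^{1/2}x$ and

$$X_{u,x}=\sqrt N\,u^*Rv,\qquad Y_{u,x}=\|v\|\,g^*u+h^*v,$$

where $g$ and $h$ are independent standard Gaussian vectors. For two index pairs, expanding the squares gives

$$\mathbb E(Y-Y')^2-\mathbb E(X-X')^2=(\|v\|-\|v'\|)^2+2(1-u^*u')\big(\|v\|\|v'\|-v^*v'\big)\ge0.$$

Fix $a>L$ and take $n$ large enough that $a-T\succ0$. Then $Y_{u,x}$ is the inner product of

$$\big(g,\ (a-T)^{-1/2}T^{1/2}h\big)\quad\text{and}\quad\big(\|v\|u,\ (a-T)^{1/2}x\big).$$

The second vector has squared norm $x^*Tx+x^*(a-T)x=a$. Sudakov–Fernique, Cauchy–Schwarz and Jensen now give

$$\mathbb E\|RT^{1/2}\|\le\left[\frac aN\Big(M+\operatorname{Tr}T(a-T)^{-1}\Big)\right]^{1/2}\longrightarrow\Psi(a)^{1/2}.$$

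The norm on the left is a $\sqrt{\|T\|/N}$-Lipschitz function of $\sqrt NR$. By concentration and Borel–Cantelli, $\limsup\lambda_1(H)\le\inf_{a>L}\Psi(a)$.

**Step 2: lower bound and bulk law.** By rotation invariance, take $T=\operatorname{diag}(t_1,\dots,t_N)$ with $t_1=\lambda_1(T)$. Then $H=\sum_it_ir_ir_i^*$, where the $r_i$ are the columns of $R$. Put $H_i=H-t_ir_ir_i^*\preceq H$. For real $z>\lambda_1(H)$, define

$$s_i=r_i^*(z-H_i)^{-1}r_i,\qquad \bar s=N^{-1}\operatorname{Tr}(z-H)^{-1}.$$

The rank-one determinant and inverse formulas give

$$1-t_is_i=\frac{\det(z-H)}{\det(z-H_i)}>0,\qquad z\bar s-\frac MN=\frac1N\operatorname{Tr}H(z-H)^{-1}=\frac1N\sum_i\frac{t_is_i}{1-t_is_i}. \tag{10}$$

Fix rational $z,\delta>0$. When $\lambda_1(H)\le z-\delta$, interlacing shows that the traces of $(z-H)^{-1}$ and $(z-H_i)^{-1}$ differ by at most $1/\delta$. The vector $r_i$ is independent of $H_i$, so (8) applies to $s_i$ on the larger event $\{\lambda_1(H_i)\le z-\delta\}$. Take a union bound over $i$ and apply Borel–Cantelli. Almost surely, for all such $z$ and $\delta$,

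$$\max_i|s_i-\bar s|\to0\quad\text{along those $n$ with }\lambda_1(H)\le z-\delta.$$

Fix an outcome for which this statement and Step 1 hold. Consider any subsequence along which $\lambda_1(H)\to\lambda$ and $\mu_H\Rightarrow\mu$. For rational $z>\lambda$, the $s_i$ converge uniformly in $i$ to $s(z)=\gamma m_\mu(z)$. The inequality in (10), with $i=1$, gives $Ls(z)\le1$. Since $s$ is strictly decreasing, in fact $Ls(z)<1$ for every $z>\lambda$.

The denominators in (10) are therefore bounded away from zero, and we may pass to the limit:

$$zs(z)-\gamma=\int\frac{xs(z)}{1-xs(z)}\,\mathrm d\nu(x).$$

This extends to all real $z>\lambda$ by continuity. With $a(z)=1/s(z)$, we have shown that

$$z=\Psi(a(z))\quad\text{and}\quad a(z)>L\qquad\text{for every }z>\lambda. \tag{11}$$

Letting $z\downarrow\lambda$ gives $\lambda\ge\inf_{a>L}\Psi(a)$, which matches Step 1.

Since $a'(z)>0$, differentiating (11) gives $\Psi'(a(z))>0$. Hence $a(z)$ is the unique solution of $\Psi(a)=z$ in $(a_*,\infty)$. This determines $m_\mu$ near infinity, and so determines the moments of the compactly supported law $\mu$, from $\nu$ and $\gamma$ alone. All subsequential limits thus agree. The spectra are bounded by Step 1, so $\lambda_1(H)$ and $\mu_H$ converge.

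**Step 3: the edge.** Steps 1 and 2 did not use the hypothesis on $\lambda_2(T)$. Apply them with $t_1$ replaced by zero. This changes $H$ to $H_1$ and $L$ to $b_\nu$, and leaves $\nu$ and $\mu$ unchanged. With $b=\Psi(a_*)$, interlacing gives

$$\lambda_2(H)\le\lambda_1(H_1)\to b.$$

In particular $b_\mu\le b$. The identity $z=\Psi(a(z))$, with $a(z)>a_*$, now holds for all $z>b$. This is the first formula in (9). Differentiating it gives

$$\int\frac{\mathrm d\mu(x)}{(\Psi(a)-x)^2}=\frac1{\gamma a^2\Psi'(a)}\longrightarrow\infty\qquad(a\downarrow a_*).$$

So $\int(b-x)^{-2}\,\mathrm d\mu(x)=\infty$, which forces $b_\mu=b$. Finally, $\mu_H\Rightarrow\mu$ implies $\liminf\lambda_2(H)\ge b_\mu$. □

For $\nu=\delta_1$ and $\gamma=y$, the function and its minimum are

$$\Psi_y(a)=ya+\frac a{a-1},\qquad a_*=1+\frac1{\sqrt y},\qquad \Psi_y(a_*)=(1+\sqrt y)^2. \tag{12}$$

In this case $\mu$ is the limiting law of $RR^*$, namely $\mu_{\mathrm{MP},y}$.

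## B Proof of Theorem 3.1

### B.1 A gate rescales one column

**Lemma B.1.** *Let $G$ be an $\ell\times N$ standard Gaussian matrix with first column $g$, and let $\sigma\to1$ be deterministic. Let $\widehat W$ consist of the $M$ rows of $G/\sqrt N$ for which $\sigma g_i\in A$. Then $M/\ell\to p$. On an enlarged probability space, there are an orthogonal matrix $O$ and a matrix $R$ such that*

$$O\widehat W=RS+o(1),\qquad O\widehat We_1\text{ is parallel to }Re_1.$$

*Conditionally on $g$, the entries of $R$ are independent $\mathcal N(0,1/N)$.*

*Proof.* The means of $\mathbf 1_A(\sigma g_i)$ and $g_i^2\mathbf 1_A(\sigma g_i)$ tend to $p$ and $q$, by dominated convergence for the density of $\sigma g_i$. The law of large numbers gives $M/\ell\to p$ and $N\|\widehat We_1\|^2/\ell\to q$.

Condition on $g$ and write $\widehat W=[\,x\ \ Y\,]$. The column $x$ is fixed, and $Y$ has independent $\mathcal N(0,1/N)$ entries. Draw a fresh vector $r\sim\mathcal N(0,I_M/N)$, and let $O$ be the reflection taking $x/\|x\|$ to $r/\|r\|$. Given $r$, the matrix $OY$ has the law of $Y$. Hence $R=[\,r\ \ OY\,]$ has the required law.

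The first column of $O\widehat W$ is $(\|x\|/\|r\|)\,r$, and its other columns are those of $R$. By (8), $N\|r\|^2/\ell\to p$. Thus $\|r\|$ is bounded and $\|x\|/\|r\|\to\sqrt t$. □

### B.2 Eigenvalue and overlap

Rotate the input so that $h=\sqrt n\,e_1$, and apply Lemma B.1 to $G=\sqrt nW$ with $\sigma=1$. The ratio of $R$ tends to $y=\alpha p$, and $\|R\|$ is bounded by Proposition A.2. After conjugation by $O$, the active block of $DWW^*D$ is

$$RS^2R^*+o(1),$$

and $Dz$ becomes a multiple of $Re_1$.

For $|\varepsilon|<t$, the diagonal matrix $S^2+\varepsilon e_1e_1^*$ has profile $(\delta_1,(t+\varepsilon)\vee1)$. By Proposition A.2 and (12), $RS^2R^*+\varepsilon(Re_1)(Re_1)^*$ has profile

$$\big(\mu_{\mathrm{MP},y},\ \Phi(\varepsilon)\big),\qquad \Phi(\varepsilon)=\Psi_y\big((t+\varepsilon)\vee a_*\big).$$

The function $\Phi$ is differentiable, including at the transition, because $\Psi_y'(a_*)=0$. Substituting $t=\theta/y$ gives

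$$\Phi(0)=L(y,\theta),\qquad \Phi'(0)/y=\mathcal O(y,\theta).$$

Since $\|Re_1\|^2\to y$, Lemma A.1 gives the overlap. The inactive coordinates add zero eigenvalues in limiting proportion $1-p$. □

## C Proofs for two nonlinear layers

### C.1 Reduction to Gaussian steps

Rotate the input so that $h_0=\sqrt n\,e_1$, and condition on $z_1$, the first column of $G_1$. Let $k$ be the number of its positive entries. By the law of large numbers,

$$k/n\to c,\qquad \|h_1\|^2/n\to c,\qquad 2k/m\to1,\qquad \sigma^2=2\|h_1\|^2/m\to1.$$

Write $D_1=UU^*$, where $U\in\mathbb R^{m\times k}$ depends only on $z_1$, has orthonormal columns, and satisfies $Ue_1=h_1/\|h_1\|$. Then

$$U^*W_1=\big[\,n^{-1/2}\|h_1\|e_1\ \ V\,\big],\qquad z_2=\sigma\,G_2Ue_1.$$

Here $V$ is $k\times(n-1)$ with independent $\mathcal N(0,1/n)$ entries. The matrix $G_2U$ is standard Gaussian and independent of $V$.

Apply Lemma B.1 to $G_2U$, and condition also on $z_2$. The resulting matrix $R$ is independent of $V$, and its ratio tends to $y=2\beta p=d/c$. Both $R$ and $V$ have bounded norm by Proposition A.2. On the active outputs, after conjugation by $O$,

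$$D_2W_2D_1W_2^*D_2=RS^2R^*+o(1),\qquad JJ^*=RTR^*+o(1),\qquad T=S\big(c\,e_1e_1^*+VV^*\big)S. \tag{13}$$

In these coordinates $D_2z_2$ is a multiple of $Re_1$. The inactive outputs again add zero eigenvalues in limiting proportion $1-p$.

### C.2 Proof of Theorem 3.2

We find the profile of $T_\varepsilon=T+\varepsilon e_1e_1^*$, which is positive semidefinite for $|\varepsilon|<ct$. We then pass it through $R$.

**The inner matrix.** Let $\nu=\mu_{\mathrm{MP},c}$. For $0<w\le\sqrt c$, put

$$a(w)=\Psi_c(1+1/w)=c+1+w+\frac cw=\frac{(1+w)(c+w)}w.$$

This function decreases from infinity to $b_\nu=(1+\sqrt c)^2$. For $w<\sqrt c$, formula (9) gives $m_\nu(a(w))=w/(c(1+w))$. Therefore

$$\int\frac{x}{a(w)-x}\,\mathrm d\nu(x)=a(w)\,m_\nu(a(w))-1=\frac wc. \tag{14}$$

Let $\xi^*$ be the first row of $V$ and $X$ its remaining rows, so that

$$T_\varepsilon=\begin{bmatrix}t(c+\|\xi\|^2)+\varepsilon&\sqrt t\,\xi^*X^*\\ \sqrt t\,X\xi&XX^*\end{bmatrix}.$$

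The block $XX^*$ has profile $(\nu,b_\nu)$ by Proposition A.2. Cauchy interlacing gives $\mu_{T_\varepsilon}\Rightarrow\nu$, $\lambda_2(T_\varepsilon)\to b_\nu$ and $\liminf\lambda_1(T_\varepsilon)\ge b_\nu$.

Fix a rational $w\in(0,\sqrt c)$. For large $n$, we have $\lambda_1(T_\varepsilon)<a(w)$ if and only if the scalar Schur complement

$$a(w)-\varepsilon-t\Big(c+\|\xi\|^2+\xi^*X^*\big(a(w)-XX^*\big)^{-1}X\xi\Big)$$

is positive. Since $\xi$ is independent of $X$, (8) and (14) show that the two quadratic forms tend to $1$ and $w$. The Schur complement thus tends to $\Delta(w)-\varepsilon$, where

$$\Delta(w)=a(w)-t(c+1+w)=\frac cw-(t-1)(c+1+w).$$

On $(0,\sqrt c\,]$ we have $\Delta'=a'-t<0$ and $\Delta(0+)=\infty$. Let $w(\varepsilon)$ be the root of $\Delta(w)=\varepsilon$ in this interval, or $\sqrt c$ if there is none. Then eventually $\lambda_1(T_\varepsilon)<a(w)$ if $w<w(\varepsilon)$, and eventually $\lambda_1(T_\varepsilon)\ge a(w)$ if $w>w(\varepsilon)$. Hence $T_\varepsilon$ has profile $\big(\nu,a(w(\varepsilon))\big)$.

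**The outer step.** With this $\nu$ and $\gamma=d/c$, equation (14) gives

$$\Psi(a(w))=a(w)\,\frac{d+w}c=\Lambda(w),\qquad \Lambda'(w)=-\frac d{w^2}\left[1-\frac{w^2(1+c+d+2w)}{cd}\right]. \tag{15}$$

The bracket decreases strictly from $1$ and is negative at $w=\sqrt c$. So the minimizer $w_*$ is unique, $w_*<\sqrt c$, and $a_*=a(w_*)$ is a critical point of $\Psi$. By Proposition A.2, the matrix

$$RT_\varepsilon R^*=RTR^*+\varepsilon(Re_1)(Re_1)^*$$

has bulk edge $B$ and top eigenvalue limit

$$\Phi(\varepsilon)=\Lambda\big(w(\varepsilon)\wedge w_*\big).$$

Formula (9) becomes (4), so the bulk law is $\mu_{c,d}$. As it depends only on $\nu$ and $\gamma$, it is also the law of the ungated Gaussian product.

Now $w(0)<w_*$ if and only if $\Delta(w_*)<0$, which is the condition $t>t_*$. In that case $w(0)$ solves $(t-1)w(c+1+w)=c$, so it equals $w_o$, and $\Lambda(w_o)>B$. Together with (13), this proves all the eigenvalue claims.

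**The overlap.** The function $\Phi$ is constant for $\varepsilon\le\Delta(w_*)$ and equals $\Lambda\circ\Delta^{-1}$ for $\varepsilon\ge\Delta(w_*)$. It is differentiable at the junction because $\Lambda'(w_*)=0$. By Lemma A.1, the overlap tends to $(c/d)\,\Phi'(0)$.

If $t\le t_*$, this limit is zero. If $t>t_*$, it is $(c/d)\,\Lambda'(w_o)/\Delta'(w_o)$, where

$$\Delta'(w_o)=-\frac c{w_o^2}-(t-1)=-\frac{c\,(c+1+2w_o)}{w_o^2\,(c+1+w_o)}.$$

Inserting $\Lambda'$ from (15) gives (5). □

### C.3 Proof of Theorem 3.3

Almost surely, for all large $n$, no preactivation lies at a breakpoint. The network is then smooth near its initial weights, with

$$\mathrm df=n^{-1/2}D_2W_2D_1\,(\mathrm dG_1)\,h_0+\sqrt{2/m}\,D_2\,(\mathrm dG_2)\,h_1.$$

A linear map $E\mapsto CEx$, composed with its adjoint, equals $\|x\|^2CC^*$. Adding the contributions of the two parameter blocks gives (6).

By (13), the active block of $\Theta$ is $RS^2R^*+o(1)+\sigma^2I$. The calculation in Appendix B.2 applies with $y=2\beta p$ and $\theta=yt=2\beta q$. The last term shifts every active eigenvalue by $\sigma^2\to1$ and changes no eigenvector. The stability threshold was derived at the start of Section 3. □

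## D Proof of Theorem 3.4

By the chain rule, $G_1$ and $G_2$ contribute $R_3\Theta R_3^*$ to the NTK. The map $\mathrm dG_3\mapsto(\mathrm dG_3)\psi_A(z_2)/\sqrt\ell$ contributes $\kappa_nI$. Given $z_1$, the entries of $z_2$ are independent $\mathcal N(0,\sigma^2)$. Since $\psi_A$ is Lipschitz and $\sigma\to1$, the law of large numbers gives $\kappa_n\to\kappa$. This proves (7).

The last formula in (9), applied to $\mu_{\mathrm{MP},y}$, shows that $Q(a)\to\infty$ as $a\downarrow b_\tau$. Also, $Q$ decreases continuously and strictly to zero. Hence $a_\gamma$ exists and is unique, and $\Psi'(a_\gamma)=0$.

Condition on the hidden weights. By Theorem 3.3 and Proposition A.2, $R_3\Theta R_3^*$ has profile $(\mu,\Psi(L_A\vee a_\gamma))$ and bulk edge $\Psi(a_\gamma)$. The law $\mu$ depends only on $\tau$ and $\gamma$. Adding $\kappa_nI$ gives the stated profile. The top limit exceeds the edge exactly when $L_A>a_\gamma$, that is, when $L_A>b_\tau$ and $Q(L_A)<\gamma$.

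For $|\varepsilon|<L_A$, the matrix $\Theta+\varepsilon uu^*$ has profile $(\tau,(L_A+\varepsilon)\vee b_\tau)$, since only its eigenvalue along $u$ moves. Proposition A.2 gives

$$\lambda_1\big(\Theta^{\rm out}+\varepsilon(R_3u)(R_3u)^*\big)\to\kappa+\Psi\big((L_A+\varepsilon)\vee a_\gamma\big).$$

This limit is differentiable in $\varepsilon$, and $\|R_3u\|^2\to\gamma$ by (8). By Lemma A.1, the overlap tends to

$$\frac{\Psi'(L_A\vee a_\gamma)}\gamma=1-\frac{Q(L_A\vee a_\gamma)}\gamma.$$

This equals $1-Q(L_A)/\gamma$ when $L_A>a_\gamma$, and zero when $L_A\le a_\gamma$. The stability threshold again follows from the start of Section 3. □
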